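# Sharp error bounds for the optimal value of a nonlinear program with a unique second-order multiplier

Claude

*Autonomous unpublished manuscript*

An inf-bounded parametric program is considered at optimal solutions where Rockafellar's second-order constraint qualification holds and his second-order multiplier is unique. Suppose the second derivatives of the data are Hölder continuous with exponent $\gamma\in(0,1]$ and the active gradients have rank deficiency $r$. It is shown that, for a small parameter increment $k$, the optimal value exceeds its multiplier approximation by at most $C|k|^{1+\alpha}$, where $\alpha=\gamma/((2+\gamma)2^r-\gamma)$, whatever the number of variables. Examples show that this exponent is best possible for all $r\ge1$ and all such $\gamma$. For data of class $C^2$, the optimal value functions that occur on compact parameter sets under these hypotheses are exactly the semiconcave functions with arbitrary modulus.

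*Key words:* Marginal Values, Second-Order Multipliers, Degenerate Constraints, Error Bounds, Semiconcavity.

## 1. Introduction

Let $V\subset\mathbb R^d$ be open, and let $f_0,\dots,f_m$ be of class $C^2$ on $V\times\mathbb R^n$. Each $v\in V$ determines a problem

$$\text{minimize } f_0(v,x)\quad\text{subject to}\quad f_i(v,x)\le0\ \ (1\le i\le s),\qquad f_i(v,x)=0\ \ (s<i\le m),\tag{$P_v$}$$

with optimal value $p(v)$ and solution set $X(v)$. All our problems are *inf-bounded*. This means that, given $\bar v\in V$ and $c\in\mathbb R$, there is an $\varepsilon>0$ for which the pairs $(v,x)$ with $|v-\bar v|\le\varepsilon$, $f_0(v,x)\le c$ and constraint violations at most $\varepsilon$ form a bounded set.

Put $l_0(v,x,y)=\sum_{i=1}^m y_if_i(v,x)$ and $l=f_0+l_0$. At a feasible $x$, let $I(v,x)$ index the active constraints, equalities included. The set $Y^1(v,x)$ consists of the vectors $y$ with $\nabla_xl(v,x,y)=0$, $y_i\ge0$ for $i\le s$, and $y_i=0$ for $i\notin I(v,x)$. Using $l_0$ in place of $l$ gives $Y_0^1(v,x)$. The *rank deficiency* is

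$$r=|I(v,x)|-\operatorname{rank}\{\nabla_xf_i(v,x)\mid i\in I(v,x)\}.$$

Rockafellar [13, 14] refined these multiplier sets as follows. Let $\mathcal M(v,x)$ be the family of all limits of subspaces

$$\{w\mid \nabla_xf_i(v^j,x^j)\cdot w=0\ \text{ for all } i\in I(v,x)\},\qquad (v^j,x^j)\to(v,x),\tag{1.1}$$

where subspaces converge when their orthogonal projections do. Then

$$\tilde Y^2(v,x)=\{y\in Y^1(v,x)\mid \nabla^2_{xx}l(v,x,y)\text{ is positive semidefinite on some }M\in\mathcal M(v,x)\},$$

and $\tilde Y^2_0(v,x)$ is defined in the same way from $Y_0^1$ and $l_0$. Our subject is the condition

$$\tilde Y^2_0(v,x)=\{0\},\qquad \tilde Y^2(v,x)\text{ consists of one vector } y(v,x).\tag{U}$$

When it holds, we write $g(v,x)=\nabla_vl(v,x,y(v,x))$.

**Theorem A** (Rockafellar [14, Theorems 4 and 5]). *Suppose $(P_v)$ is feasible and* (U) *holds at every $x\in X(v)$. Then $p$ is finite and Lipschitz continuous near $v$. Its one-sided Hadamard derivatives $p'$ exist at $v$, and they and the Clarke derivatives $p^\circ$ satisfy*

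$$p'(v;k)=\min_{x\in X(v)}g(v,x)\cdot k,\qquad p^\circ(v;k)\le\max_{x\in X(v)}g(v,x)\cdot k.$$

In particular, if $X(v)=\{x\}$, then $p$ is strictly differentiable at $v$ with gradient $g(v,x)$ [10, Proposition 2.2.4].

Gauvin and Dubeau [11] had obtained the derivative formula when $Y_0^1=\{0\}$ and $Y^1$ is a singleton. In their setting, linearizing the constraints gives $p(v+k)\le p(v)+g\cdot k+O(|k|^2)$. Condition (U) is much weaker, and can hold when all the constraint gradients vanish. Later expansions of $p$ rest on directional constraint qualifications and second-order sufficient conditions [7, 12], or on 2-regularity of the constraints [3]. For recent derivative formulas see Bai and Ye [5]. We know of no estimate of the remainder under (U) alone.

We determine how large this remainder can be. Let $C^{2,\gamma}$ denote the functions whose second derivatives are locally Hölder continuous with exponent $\gamma$, and set

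$$\alpha(r,\gamma)=\frac{\gamma}{(2+\gamma)2^r-\gamma}.\tag{1.2}$$

**Theorem 1.** *Let the data be of class $C^{2,\gamma}$, where $0<\gamma\le1$. Suppose $x\in X(v)$ satisfies* (U) *and has rank deficiency $r$. Then there is a constant $C$ such that, for all small $k$,*

$$p(v+k)\le p(v)+g(v,x)\cdot k+C|k|^{1+\alpha(r,\gamma)}.\tag{1.3}$$

**Corollary 1.** *Under the hypothesis of Theorem A, with $C^{2,\gamma}$ data and rank deficiency at most $r$ at every optimal solution, one has for each $k$*

$$p(v+tk)\le p(v)+tp'(v;k)+O(t^{1+\alpha(r,\gamma)})\qquad(t\downarrow0).$$

This follows by applying Theorem 1 at a solution that attains the minimum in Theorem A. The exponent cannot be improved.

**Theorem 2.** *For every $r\ge1$ and $0<\gamma\le2$ there is a problem with one parameter, $6r$ variables, $r$ quadratic equality constraints, and an objective equal to a quadratic form plus $|x|^{2+\gamma}$, which has the following properties. Condition* (U) *holds at every optimal solution for every $v$, the solution at $v=0$ is unique, $p(0)=p'(0)=0$, and*

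$$p(v)\ge|v|^{1+\alpha(r,\gamma)}\quad\text{for all }v.$$

Letting $\gamma\downarrow1$ shows that $1/(3\cdot2^r-1)$ is the exact value of $\alpha$ for $C^3$ data as well. For polynomial or $C^\infty$ data, the case $\gamma=2$ places the best value between $1/(3\cdot2^r-1)$ and $1/(2\cdot2^r-1)$; we do not determine it within this range.

The estimate is necessarily one-sided. Unconstrained minimization of the $C^\infty$ function $x^2e^{-1/x^2}+vx$ gives $p(0)=p'(0)=0$, but $p(v)\le-\frac12|v|(\log(1/|v|))^{-1/2}$ for small $v\ne0$.

The powers $2^r$ recall the error bounds of Wang and Pang [18] for convex quadratic inequalities and of Sturm [17] for linear matrix inequalities. The repeated squaring in Theorem 2 is adapted from that literature. Those bounds do not yield Theorem 1, because here nonconvex quadratic equations must be solved approximately by a single vector. Our proof is a nonconvex counterpart of facial reduction [8]. A direct induction triples the exponent at each step. The sharp factor 2 comes from also keeping the solution away from prescribed subspaces of codimension two.

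Section 2 gives the examples and identifies the optimal value functions that occur for $C^2$ data. The upper estimates are proved in Section 3.

## 2. Examples and realization results

**Proof of Theorem 2.** Let $\xi=(a_1,b_1,\dots,a_r,b_r)$ with $a_i,b_i\in\mathbb R^3$. Define

$$G_1(\xi)=a_1\cdot b_1,\qquad G_i(\xi)=a_i\cdot b_i+|b_{i-1}|^2\ \ (2\le i\le r),\qquad \varphi(\xi)=\sum_i|a_i|^2+|\xi|^{2+\gamma}.\tag{2.1}$$

We minimize $\varphi(\xi)$ subject to $G(\xi)=(v,0,\dots,0)$. The problem is feasible for every $v$, and its objective is coercive.

If $v\ne0$, feasibility forces every $b_i$ to be nonzero. Since $a_i$ occurs only in $G_i$, the constraint gradients are then linearly independent. The classical necessary conditions give (U).

At $v=0$ the only solution is $\xi=0$, where all gradients vanish. Half the Hessian form of $l$ or $l_0$ is

$$\sum_{i=1}^r\big(\epsilon|a_i|^2+y_i\,a_i\cdot b_i+y_{i+1}|b_i|^2\big),\qquad y_{r+1}=0,\tag{2.2}$$

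with $\epsilon=1$ or $\epsilon=0$ respectively. The block $(a_i,b_i)$ occurs in at most two constraints. Hence every $M\in\mathcal M$ meets this six-dimensional block in dimension at least four. If the $i$th summand of (2.2) is not positive semidefinite, it is negative definite on a three-dimensional subspace of the block, and that subspace meets $M$ nontrivially.

Semidefiniteness on $M$ therefore requires $y_i^2\le4\epsilon y_{i+1}$ for all $i$, which forces $y=0$. The vector $y=0$ does qualify. Thus (U) holds and $p'(0)=0$.

Finally, let $\xi$ be feasible for $v\ne0$. Put $P=\varphi(\xi)$ and $\beta_i=|b_i|/\sqrt P$. Since $|a_i|\le\sqrt P$, the constraints give

$$\beta_1\ge|v|/P,\qquad \beta_{i+1}\ge\beta_i^2.\tag{2.3}$$

Consequently $P^{2/(2+\gamma)}\ge|b_r|^2\ge P(|v|/P)^{2^r}$. This is the inequality $P\ge|v|^{1+\alpha(r,\gamma)}$. $\square$

Adding the Mangasarian–Fromovitz qualification does not improve the exponent. To see this, write $F=G-(v,0,\dots,0)$ and minimize $\varphi(\xi)+\zeta$ subject to $F_i\le\zeta$ for $i\le r$ and $-\sum_iF_i\le\zeta$. At the origin the qualification holds and the deficiency is $r$. The argument above shows that $\tilde Y^2$ is the barycenter of the simplex $Y^1$.

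With $P=p(v)$, an optimal solution has $|F_i|\le rP$, so (2.3) holds with $r$ subtracted on each right side. Since $|v|/P\to\infty$ as $v\to0$ by Theorem A, we again get $p(v)\ge c|v|^{1+\alpha(r,\gamma)}$ near $0$, with $c>0$.

We next show that this behavior need not be confined to isolated parameter values. A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Call a function $P$ *semiconcave with modulus $\omega$* on a compact set $D\subset\mathbb R^d$ if there is a bounded map $g:D\to\mathbb R^d$ such that

$$P(v')\le P(v)+g(v)\cdot(v'-v)+|v'-v|\,\omega(|v'-v|)\qquad(v,v'\in D).\tag{2.4}$$

See [9, 15] for this class. Every $C^1$ function on $\mathbb R^d$ satisfies (2.4), with $g=\nabla P$ and a suitable modulus.

**Theorem 3.** *Let $P$ be semiconcave with modulus $\omega$ on a nonempty compact set $D\subset\mathbb R^d$.*

(a) *There is a problem with $C^2$ data and $d$ equality constraints, in which $v$ enters only as a right-hand side, such that $p=P$ on $D$ and* (U) *holds whenever $v\in D$ and $x\in X(v)$.*

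(b) *If $d=1$ and $\omega(t)=ct^{\alpha(r,\gamma)}$, where $c>0$, $r\ge1$ and $0<\gamma\le1$, the same holds with $C^{2,\gamma}$ data and $r$ equality constraints.*

*In both cases, if $g$ in* (2.4) *is continuous, the optimal solution is unique for every $v\in D$.*

**Proof.** We encode $P$ in the critical values of a smooth map, following the idea of Whitney's example [19]. For a related use of Whitney's constructions in bilevel programming, see [6].

By (2.4), $P$ is Lipschitz continuous. Let $\Gamma\subset\mathbb R^{2d+1}$ be the closure of $\{(v,P(v),g(v))\mid v\in D\}$. This set is compact, and (2.4) remains valid for all its triples. Assouad's theorem [4] supplies a map $\iota:\Gamma\to\mathbb R^N$ for which $|\iota(\tau)-\iota(\tau')|$ lies between two positive multiples of $|\tau-\tau'|^{1/3}$. On $E=\iota(\Gamma)$ we thus have $|\iota^{-1}(z)-\iota^{-1}(z')|\le C|z-z'|^3$.

Whitney's extension theorem [16, Chapter VI, Theorem 4] extends $\iota^{-1}$ to a bounded map

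$$\Phi=(u,\psi,\eta):\mathbb R^N\to\mathbb R^d\times\mathbb R\times\mathbb R^d$$

with globally Lipschitz second derivatives, whose first and second derivatives vanish on $E$. In particular, $|\Phi(z)-\Phi(z')|\le C|z-z'|^3$ whenever $z'\in E$.

Let $\Delta$ be the regularized distance to $E$ [16, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,E)$ and smooth off $E$, with $j$th derivatives $O(\Delta^{1-j})$. Hence $\Delta^3$ is of class $C^{2,1}$, and it vanishes on $E$ together with its first and second derivatives.

Put $\theta(t)=t\omega(t)$. In case (a), take $\xi=(a_i,b_i)_{i\le d}$ with $a_i,b_i\in\mathbb R^3$, and set

$$G_i(\xi)=a_i\cdot b_i,\qquad \phi(\xi)=|\xi|^4+16\int_0^{|\xi|}(|\xi|-t)\,\omega(4t^2)\,dt.$$

Then $\phi$ is $C^2$ with zero Hessian at $0$, and $\phi(\xi)\ge2\theta(|\xi|^2)$. In case (b), take $G$ from (2.1) and $\phi=2^{2+\alpha}c\,\varphi$, where $\alpha=\alpha(r,\gamma)$.

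Write $\hat G$ for the first $d$ components of $G$. Whenever the remaining components vanish,

$$\phi(\xi)\ge2\theta(2|\hat G(\xi)|).\tag{2.5}$$

This follows from $2|\hat G(\xi)|\le|\xi|^2$ in case (a), and from Theorem 2 in case (b).

Our problem is to minimize

$$f_0(z,\xi)=\psi(z)+\eta(z)\cdot\hat G(\xi)+\phi(\xi)+c_1\Delta(z)^3$$

subject to $G(\xi)+(u(z),0)=(v,0)$. The objective is coercive. Let $v\in D$, let $(z,\xi)$ be feasible, and let $z'$ be a point of $E$ nearest to $z$. Since $\Phi$ is bounded and $\theta(t+t')\le\theta(2t)+\theta(2t')$,

$$\begin{aligned}P(v)&\le\psi(z')+\eta(z')\cdot(v-u(z'))+\theta(|v-u(z')|)\\&\le\psi(z)+\eta(z)\cdot\hat G(\xi)+\theta(2|\hat G(\xi)|)+C'\Delta(z)^3.\end{aligned}$$

Take $c_1=C'+1$. By (2.5), $f_0\ge P(v)+\frac12\phi(\xi)+\Delta(z)^3$. Therefore $p(v)=P(v)$ and

$$X(v)=\{(z,0)\mid z\in E,\ u(z)=v\}.$$

If $g$ is continuous, $\Gamma$ is a graph over $D$, and this set is a singleton.

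At these solutions all gradients vanish, and only the $\xi$ block of each Hessian can be nonzero. In case (b) that block has the form (2.2) with some $\epsilon\ge0$, where for $l$ one replaces $y$ by $y+(\eta(z),0)$. In case (a) only the terms in $a_i\cdot b_i$ are present. The argument following (2.2) gives $\tilde Y_0^2=\{0\}$ and $\tilde Y^2=\{-(\eta(z),0)\}$. $\square$

The converse of part (a) will be proved in Section 3.

**Theorem 4.** *Let the data be $C^2$ and let $D\subset V$ be compact. Suppose that for each $v\in D$ the problem is feasible and* (U) *holds at every optimal solution. Then $p$ is semiconcave on $D$ with some modulus.*

Theorems 3 and 4 describe exactly the functions to which Theorem A applies on a compact set. Even with unique solutions, an arbitrary $C^1$ function can occur. Thus no rate of differentiability is valid for all $C^2$ data.

**Corollary 2.** *For $r\ge1$ and $0<\gamma\le1$, there is a one-parameter problem with $C^{2,\gamma}$ data and $r$ constraints which has a unique solution satisfying* (U) *for every $v\in[0,1]$, and for which, at almost every such $v$, the estimate* (1.3) *fails with every larger exponent.*

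**Proof.** Let $\alpha=\alpha(r,\gamma)$, and take an even integer $B$ with $B^{1-\alpha}\ge11$. The Weierstrass function $P(v)=\sum_{i\ge0}B^{-i(1+\alpha)}\cos(B^iv)$ has an $\alpha$-Hölder derivative, so Theorem 3(b) applies.

Consider the second difference $P(v+k)+P(v-k)-2P(v)$ with $k=\pi B^{-j}$. The terms $i>j$ contribute zero. The terms $i<j$ contribute at most $\pi^2B^{-j(1+\alpha)}/10$ in absolute value. The term $i=j$ contributes $-4B^{-j(1+\alpha)}\cos(B^jv)$.

For almost every $v$, the sequence $B^jv$ is dense modulo $2\pi$. For such $v$, the second difference is at least $B^{-j(1+\alpha)}$ for infinitely many $j$. $\square$

## 3. Upper estimates

We use the localization from [14, proof of Theorem 6], with its center as an additional parameter. Let

$$\hat p(v,u,a)=\inf\{f_0(v,x)+|x-a|^4\mid f_i(v,x)+u_i\le0\ (i\le s),\ \ f_i(v,x)+u_i=0\ (i>s)\}.$$

This problem is inf-bounded. Moreover $p(v)\le\hat p(v,0,a)$, with equality when $a\in X(v)$.

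Suppose $\bar x\in X(\bar v)$ satisfies (U). At the parameter $(\bar v,0,\bar x)$, the new problem has $\bar x$ as its only solution, with the same family $\mathcal M$ and the same multiplier sets. By Theorem A,

$$\hat p\text{ is strictly differentiable at }(\bar v,0,\bar x),\text{ with gradient }\big(g(\bar v,\bar x),\,y(\bar v,\bar x),\,0\big).\tag{3.1}$$

**Proof of Theorem 4.** The set $S=\{(v,x)\mid v\in D,\ x\in X(v)\}$ is compact, by inf-boundedness and the continuity of $p$. Fix $(\bar v,\bar x)\in S$ and $\varepsilon>0$. By (3.1), for all $a$ near $\bar x$ the function

$$v\mapsto\hat p(v,0,a)-g(\bar v,\bar x)\cdot v$$

is $\varepsilon$-Lipschitz on a fixed neighborhood of $\bar v$.

Let $(v,x)\in S$ be near $(\bar v,\bar x)$. Applying (3.1) at $(v,x)$ gives $|g(v,x)-g(\bar v,\bar x)|\le\varepsilon$. For $v'$ near $\bar v$ we obtain

$$p(v')\le\hat p(v',0,x)\le p(v)+g(v,x)\cdot(v'-v)+2\varepsilon|v'-v|.$$

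By compactness, $g$ is bounded on $S$, and this inequality holds throughout $S$ whenever $|v'-v|\le\delta(\varepsilon)$, for some $\delta(\varepsilon)>0$. Since $p$ is bounded on $D$, (2.4) follows with a suitable modulus. $\square$

Theorem 1 will be deduced from an estimate for quadratic maps. Let $Z$ be a Euclidean space, $H$ a positive semidefinite quadratic form on $Z$, and $Q:Z\to\mathbb R^r$ a homogeneous quadratic map, with symmetric bilinear map $Q(\cdot,\cdot)$.

Call a subspace of $Z$ *large* if it contains a limit of subspaces $\ker Q(w_j,\cdot)$. By compactness of the set of subspaces, a limit of large subspaces is large. Call the pair $(H,Q)$ *rigid* if $H+\lambda\cdot Q$ is positive semidefinite on a large subspace only when $\lambda=0$.

**Theorem 5.** *If $(H,Q)$ is rigid, there is a constant $C$ such that every $u\in\mathbb R^r$ admits a vector $w\in Z$ with*

$$H(w)+|Q(w)-u|\le C,\qquad |w|\le C(1+|u|)^{2^{r-1}}.$$

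Three lemmas prepare the induction. From now on $\pi$ denotes an orthogonal projection, and $\pi Q$ is regarded as a map into the range of $\pi$.

**Lemma 1.** *Let $(H,Q)$ be rigid.*

(a) *The pair $(H,\pi Q)$ is rigid for every $\pi$.*

(b) *Let $w_0\in Z$ and $Z_1=\ker Q(w_0,\cdot)$, and let the kernel of $\pi$ be the range of $Q(w_0,\cdot)$. For every $w\in Z_1$, the subspace $\{\zeta\in Z_1\mid\pi Q(w,\zeta)=0\}$ is large for $Q$. Consequently the restriction of $(H,\pi Q)$ to $Z_1$ is rigid.*

**Proof.** For (a), note that $\ker\pi Q(w,\cdot)\supset\ker Q(w,\cdot)$. For (b), if $Q(w_0+tw,\zeta)=0$ with $t\ne0$, then $\pi Q(w,\zeta)=0$ and $Q(w_0,\zeta)=O(|t||\zeta|)$. Hence every limit of $\ker Q(w_0+tw,\cdot)$ as $t\to0$ lies in the stated subspace. In both cases, every subspace that is large for the new map is large for $Q$. $\square$

The next lemma is a variant of the index estimates for quadratic maps of Agrachev [1] and Arutyunov [2].

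**Lemma 2.** *Suppose $Q$ has no nontrivial zero on a subspace $K$, and let $e\in\mathbb R^r$ be a unit vector. There are $w\in K$ and $\lambda\ne0$ such that $\lambda\cdot Q$ is positive definite on $\{\zeta\in K\mid Q(w,\zeta)\in\mathbb Re\}$.*

**Proof.** We may assume $K\ne\{0\}$. Write $Q=qe+A$, where $A$ takes values in $e^\perp$. We must consider the vectors $\zeta\in K$ with $A(w,\zeta)=0$.

Suppose first that $A$ has no zero on the unit sphere of $K$. Let $w$ minimize $|A|^2$ there, with value $\mu>0$. Then $w$ minimizes $|A(z)|^2-\mu|z|^4$ on $K$. The second derivative along $\zeta$ gives $A(w)\cdot A(\zeta)\ge\mu|\zeta|^2$, so $\lambda=A(w)$ works.

Otherwise, after changing the sign of $e$ if necessary, $A$ has a zero on

$$S=\{z\in K\mid |z|=1,\ q(z)\ge0\}.$$

The minimum $\mu$ of $q$ over these zeros is positive. Let $w_\tau$ minimize $q+\tau|A|^2$ on $S$, with value $\mu_\tau\le\mu$. As $\tau\to\infty$, every cluster point of $w_\tau$ is a zero of $A$. Hence $q(w_\tau)\to\mu$, $\mu_\tau\to\mu$ and $\tau|A(w_\tau)|^2\to0$.

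For large $\tau$, the vector $w=w_\tau$ has $q(w)>0$. It is therefore a local minimizer on $K$ of the homogeneous function

$$q(z)-\mu_\tau|z|^2+\tau|A(z)|^2/|z|^2.$$

With $\lambda=e+2\tau A(w)$, the second derivative along $\zeta$ gives

$$\lambda\cdot Q(\zeta)\ge\big(\mu_\tau-3\tau|A(w)|^2\big)|\zeta|^2.$$

The coefficient is positive for large $\tau$. $\square$

Call $w$ *flat* if $H(w)=0$ and $Q(w)=0$. Its *rank* is the rank of $Q(w,\cdot)$.

**Lemma 3.** *If $(H,Q)$ is rigid and $r\ge1$, at least one of the following holds.*

(a) *Some flat vector has rank at least two.*

(b) *There are flat vectors $w_1,w_2$, a unit vector $e$, and linearly independent functionals $b_1,b_2$ such that $Q(w_i,\cdot)=b_i(\cdot)e$ for $i=1,2$.*

**Proof.** Suppose neither holds. Consider two flat vectors of rank one, with $Q(w_i,\cdot)=b_i(\cdot)e_i$. If $e_1,e_2$ are parallel, then so are $b_1,b_2$, because (b) fails. If they are not parallel, then $Q(w_1,w_2)\in\mathbb Re_1\cap\mathbb Re_2=\{0\}$. In that case $w_1+w_2$ is flat and has rank at most one, which again makes $b_1,b_2$ parallel.

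If flat vectors of rank one exist, choose one, and write $Q(w_1,\cdot)=b_1(\cdot)e$ with $|e|=1$. Put $Z_1=\ker b_1$. If none exists, put $Z_1=Z$ and choose any unit vector $e$.

In either case, every flat vector $w$ lies in $Z_1$ and satisfies $Q(w,\cdot)=0$ on $Z_1$. It also satisfies $H(w,\cdot)=0$, since $H$ is semidefinite. Thus the flat vectors form a subspace $T$, namely the common kernel of the bilinear maps $H$ and $Q$ restricted to $Z_1$.

The map $Q$ has no nontrivial zero on $K=Z_1\cap\ker H\cap T^\perp$. Take $w$ and $\lambda$ from Lemma 2, and set

$$M=\{\zeta\in Z_1\mid Q(w,\zeta)\in\mathbb Re\}.$$

This subspace contains $T$. It is large, either directly or by Lemma 1(b).

The form $\lambda\cdot Q$ is positive definite on $M\cap K$, which is the kernel of $H$ in $M\cap T^\perp$. Hence $H+t\lambda\cdot Q$ is positive definite on $M\cap T^\perp$ for small $t>0$. It is then semidefinite on $M$, contrary to rigidity. $\square$

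**Proof of Theorem 5.** We prove a stronger assertion by induction on $r$, for all rigid pairs. Fix a finite family $\mathcal N$ of subspaces of $Z$, each of codimension at least two. Given $u$ and $U\ge\max\{1,|u|\}$, put

$$R(w)=|w|+U^{1/2},\qquad \sigma(w)=\min\big(\{1\}\cup\{\operatorname{dist}(w,N)\mid N\in\mathcal N\}\big).$$

Constants implicit in $\lesssim$ and $O(\cdot)$ will depend only on $H$, $Q$ and $\mathcal N$. Call $w$ *admissible* if $H(w)+|Q(w)-u|\lesssim1$. We claim that there is an admissible $w$ with $\sigma(w)>0$ and

$$R(w)/\sigma(w)\lesssim U^{2^{r-1}}.\tag{3.2}$$

Two observations will be used repeatedly.

(i) *Fix a subspace $L\ne\{0\}$. For any $w$ and $t>0$ there is $\zeta\in L$ with $|\zeta|\le t$ such that $\operatorname{dist}(w+\zeta,N)\gtrsim t$ for every $N\in\mathcal N$ not containing $L$.*

Indeed, choose a unit vector $\zeta_0\in L$ outside all these subspaces. For each of them, the numbers $\tau$ with $\operatorname{dist}(w+\tau\zeta_0,N)<ct$ lie in an interval of length $2ct/\operatorname{dist}(\zeta_0,N)$. For small $c$, these intervals do not cover $[0,t]$.

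(ii) *If $w$ is admissible and $|w|\lesssim S$, where $S\ge U^{1/2}$, there is an admissible $w'$ with $R(w')/\sigma(w')\lesssim S^2$.*

This follows from (i) with $L=Z$ and $t=1/S$, since such a displacement changes $Q$ and $\sqrt H$ by $O(1)$.

For $r=0$, the claim is trivial if $Z=\{0\}$. Otherwise it follows from (i) with $L=Z$, $w=0$ and $t=1$. For $r\ge1$ we use the alternatives of Lemma 3.

*Case (a).* Let $w_0$ be flat of rank $j\ge2$, and take $Z_1$ and $\pi$ as in Lemma 1(b). Note that $w_0\in Z_1$. The induction hypothesis, with the empty family, gives $\xi\in Z_1$ such that

$$H(\xi)+|\pi(Q(\xi)-u)|\lesssim1,\qquad R:=R(\xi)\lesssim U^{2^{r-j-1}}.\tag{3.3}$$

Solve $2Q(w_0,\eta)=(1-\pi)(u-Q(\xi))$ with $\eta\in Z_1^\perp$. If $|\eta|<1$, replace $\eta$ by a unit vector of $Z_1^\perp$. The equation then holds up to $O(1)$, and $1\le|\eta|\lesssim R^2$.

For $\zeta\in Z_1$ with $|\zeta|\le1/R$, put

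$$w=R|\eta|\,w_0+\xi+\frac{\eta}{R|\eta|}+\zeta.$$

Then $Q(w)=2Q(w_0,\eta)+Q(\xi)+O(1)$ and $H(w)=O(1)$. Thus $w$ is admissible, and $|w|\lesssim R^3$.

If $j\ge3$, observation (ii) gives an admissible vector whose ratio in (3.2) is $\lesssim R^6\le R^{2^j}$.

If $j=2$, a member of $\mathcal N$ containing $Z_1$ must equal $Z_1$, and $\operatorname{dist}(w,Z_1)=1/R$. By (i), we can choose $\zeta$ so that the distances to all the other members are $\gtrsim1/R$. The ratio is then $\lesssim R^4=R^{2^j}$. In both situations (3.3) yields (3.2).

*Case (b).* Let $\pi$ project onto $e^\perp$. Apply the induction hypothesis to $(H,\pi Q)$, adding the codimension-two subspace $\ker b_1\cap\ker b_2$ to $\mathcal N$. We obtain $\xi$ with $H(\xi)+|\pi(Q(\xi)-u)|\lesssim1$. Write $R=R(\xi)$, and let $\sigma=\sigma(\xi)$ be computed with the enlarged family. Then

$$R/\sigma\lesssim U^{2^{r-2}},\qquad |b_1(\xi)|+|b_2(\xi)|\gtrsim\sigma.$$

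It suffices to find an admissible vector with ratio $\lesssim(R/\sigma)^2$.

Adding an element of the plane $L=\operatorname{span}\{w_1,w_2\}$ changes neither $H$ nor $\pi Q$. Hence $\xi+t_1w_1+t_2w_2$ is admissible provided that

$$2t_1b_1(\xi)+2t_2b_2(\xi)+2\beta t_1t_2=e\cdot(u-Q(\xi)),\qquad \beta=b_1(w_2).\tag{3.4}$$

The right side is $O(R^2)$. If $\beta\ne0$, choose $t_1=O(R)$ with $b_2(\xi)+\beta t_1=R$. Solving (3.4) gives $t_2=O(R)$, and (ii) provides a ratio $\lesssim R^2$.

If $\beta=0$, equation (3.4) defines an affine line in $L$. Its point $\zeta$ nearest the origin satisfies $|\zeta|\lesssim R^2/\sigma$. When $\zeta\ne0$, write the line as $\{\zeta+\tau\zeta'\}$, with $\zeta'\perp\zeta$ and $|\zeta'|=|\zeta|$.

For each $N\in\mathcal N$ not containing $L$, fix a linear functional that vanishes on $N$ and has norm one on $L$. Along the line its values have the form $|\zeta|(\cos\vartheta+\tau\sin\vartheta)$. For small $c$, the numbers $\tau\in[0,1]$ with $|\cos\vartheta+\tau\sin\vartheta|<c$ form a set of length at most $4c$. We can therefore choose $\tau\in[0,1]$ so that

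$$\operatorname{dist}(\zeta+\tau\zeta',N)\ge c_0|\zeta|\quad\text{for all these }N,$$

where $c_0>0$ depends only on $L$ and $\mathcal N$.

If $|\zeta|\le2R/c_0$, apply (ii) to $\xi+\zeta$. Otherwise take $w=\xi+\zeta+\tau\zeta'$. Its distance to each $N$ not containing $L$ is at least $2R-|\xi|\ge1$. Its distance to each $N$ containing $L$ equals that of $\xi$. Thus $\sigma(w)\ge\sigma$ and $R(w)\lesssim R^2/\sigma$, as required. $\square$

**Proof of Theorem 1.** Translate the given pair $(v,x)$ to the origin, and let $\bar y$ be its multiplier. For each active inequality introduce a slack vector $\chi_i\in\mathbb R^2$, and write $z=(x,(\chi_i))$. Define

$$F_i(v,z)=f_i(v,x)+|\chi_i|^2\quad(i\in I(0,0)),\qquad \ell=f_0+\bar y\cdot F,$$

omitting the slack term for equalities. Then $\ell(0,0)=p(0)$, $\nabla_z\ell(0,0)=0$ and $\nabla_v\ell(0,0)=g(0,0)$.

For $(v,z)$ near the origin, $x$ is feasible in the problem defining $\hat p(v,u,0)$ when $u_i=-F_i(v,z)$ for active indices and $u_i=0$ otherwise. Hence (3.1) gives

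$$p(v)\le\ell(v,z)+|z|^4+o(|F(v,z)|)\qquad\text{as }(v,z)\to0.\tag{3.5}$$

Let $J=\nabla_zF(0,0)$ and $Z=\ker J$. Let $\pi$ project onto $(\operatorname{range}J)^\perp$, which has dimension $r$. Put $q(z)=\frac12\nabla^2_{zz}F(0,0)[z,z]$, and define on $Z$

$$H(w)=\tfrac12\nabla^2_{zz}\ell(0,0)[w,w],\qquad Q=\pi q.$$

Taking $v=0$ and $z=tw$ in (3.5), with $w\in Z$, shows that $H$ is positive semidefinite.

We check that $(H,Q)$ is rigid. As in Lemma 1(b), for $w\in Z$ every limit of $\ker\nabla_zF(0,tw)$ as $t\downarrow0$ lies in $\ker Q(w,\cdot)\subset Z$. Every large subspace $M$ therefore contains a limit of kernels $\ker\nabla_zF(0,z^j)$ with $z^j\to0$. Each such kernel contains a line in every slack plane. It also contains the subspace (1.1) associated with $(0,x^j)$. Thus $M$ contains a line in every slack plane and a member of $\mathcal M(0,0)$.

Suppose $H+\lambda\cdot Q$ is positive semidefinite on $M$, where $\lambda\perp\operatorname{range}J$. Put $y=\bar y+\lambda$, with zero components at the inactive indices. Then $\nabla_xl(0,0,y)=0$. The slack lines give $y_i\ge0$ for the active inequalities, and the member of $\mathcal M(0,0)$ gives $y\in\tilde Y^2(0,0)$. By (U), $\lambda=0$. This proves rigidity.

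Now let $h=|k|>0$ be small, and write $\alpha=\alpha(r,\gamma)$. Set

$$U=h^{-\alpha},\qquad \rho=\big(hU^{2^r-1}\big)^{1/2}.$$

By (1.2),

$$h\le\rho^2,\qquad \rho^{2+\gamma}=h/U=h^{1+\alpha}.$$

Put $b=\nabla_vF(0,0)k$. Apply Theorem 5 to $u=-(U/h)\pi b$, and multiply the resulting vector by $(h/U)^{1/2}$. This gives $\xi\in Z$ with

$$H(\xi)+|Q(\xi)+\pi b|=O(h/U),\qquad |\xi|=O(\rho).$$

Choose $\eta=O(\rho^2)$ with $J\eta=-(1-\pi)(b+q(\xi))$, and put $z=\xi+\eta$. Taylor's formula yields

$$\begin{aligned}F(k,z)&=\pi b+Q(\xi)+O(\rho^{2+\gamma})=O(h^{1+\alpha}),\\ \ell(k,z)-p(0)-g(0,0)\cdot k&=H(\xi)+O(\rho^{2+\gamma})=O(h^{1+\alpha}).\end{aligned}$$

Also $|z|^4=O(\rho^{2+\gamma})$. Substitution in (3.5) proves (1.3). $\square$

## References

[1] A.A. Agrachev, "Quadratic mappings in geometric control theory", *Journal of Soviet Mathematics* 51 (1990) 2667–2734.

[2] A.V. Arutyunov, "Nonnegativity of quadratic forms on intersections of quadrics and quadratic maps", *Mathematical Notes* 84 (2008) 155–165.

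[3] A.V. Arutyunov and A.F. Izmailov, "Sensitivity analysis for cone-constrained optimization problems under the relaxed constraint qualifications", *Mathematics of Operations Research* 30 (2005) 333–353.

[4] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$", *Bulletin de la Société Mathématique de France* 111 (1983) 429–448.

[5] K. Bai and J.J. Ye, "Directional derivative of the value function for parametric set-constrained optimization problems", arXiv:2311.03604.

[6] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, "Geometric and computational hardness of bilevel programming", arXiv:2407.12372.

[7] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[8] J.M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *Journal of Mathematical Analysis and Applications* 83 (1981) 495–530.

[9] P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton–Jacobi equations, and optimal control* (Birkhäuser, Boston, 2004).

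[10] F.H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[11] J. Gauvin and F. Dubeau, "Differential properties of the marginal function in mathematical programming", *Mathematical Programming Study* 19 (1982) 101–119.

[12] J. Gauvin and R. Janin, "Directional behaviour of optimal solutions in nonlinear mathematical programming", *Mathematics of Operations Research* 13 (1988) 629–649.

[13] R.T. Rockafellar, "Marginal values and second-order necessary conditions for optimality", *Mathematical Programming* 26 (1983) 245–286.

[14] R.T. Rockafellar, "Directional differentiability of the optimal value function in a nonlinear programming problem", *Mathematical Programming Study* 21 (1984) 213–226.

[15] J.E. Spingarn, "Submonotone subdifferentials of Lipschitz functions", *Transactions of the American Mathematical Society* 264 (1981) 77–89.

[16] E.M. Stein, *Singular integrals and differentiability properties of functions* (Princeton University Press, Princeton, 1970).

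[17] J.F. Sturm, "Error bounds for linear matrix inequalities", *SIAM Journal on Optimization* 10 (2000) 1228–1248.

[18] T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems", *Optimization* 31 (1994) 1–12.

[19] H. Whitney, "A function not constant on a connected set of critical points", *Duke Mathematical Journal* 1 (1935) 514–517.
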